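# On the distribution-free newsboy problem with non-skewness of higher order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the risk-neutral newsboy problem when demand lies in $[\mu-d,\mu+d]$, has mean $\mu$ and standard deviation $0<\sigma<d$, and has vanishing central moments of orders $3,5,\dots,2k+1$. For every $k$ we characterize the sharp bounds on the expected met demand. Finitely many such conditions, of order $d/\sigma$ in number, give exactly the same worst-case bound as symmetry at all order quantities. No finite number does so for the best-case bound, whose largest distance from the symmetric bound is asymptotic to $(d^2-\sigma^2)/(216\,d\,k^4)$. Consequences for the order quantities are derived.

*Keywords:* Inventory; Newsboy problem; Odd moments; Symmetry; Sharp bounds

## 1. Introduction

In the newsboy problem [1], a retailer buys $q$ items at unit cost $c$, sells as many as the random demand $X$ allows at price $p$, and salvages the rest at $s$, where $p>c>s$. The order that maximizes the expected profit is a quantile of $X$ of level $r=(p-c)/(p-s)$.

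This rule requires the whole distribution. Scarf [11] found the best order against the least favorable distribution with given mean and variance; see also [4]. Kamburowski [8] treated the worst and best cases when the support is known as well. The same bounds are studied in insurance, where analytical results are available for up to four moments [6,7]. With more moments, or with symmetry, they can be computed by semidefinite programming [2,10].

The work closest to ours is that of Kamburowski [9]. His Theorem 1 gives sharp bounds on $E[\min(X,q)]$ for distributions on $[\mu-d,\mu+d]$ with mean $\mu$, given variance and zero third central moment. He also solves the symmetric case, in which all odd central moments vanish.

Our purpose is to extend that theorem to all the cases in between. We assume that the odd central moments vanish up to order $2k+1$, and leave the even moments beyond the variance unknown. There are three results.

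- For every $k$ and $q$, each sharp bound either equals the symmetric bound or is attained by a unique distribution with $k+2$ atoms. Its probabilities are explicit, and its atoms are the only admissible solution of an algebraic system (Theorem 1).
- For $k\ge2$, the worst-case bound equals the symmetric one for all $q$ if and only if $\sigma/d\ge\theta_k$, where $\theta_k$ is of exact order $1/k$ (Theorem 2). For example, if $\sigma\ge d/2$, the moments of orders 3, 5 and 7 can replace symmetry.
- The best-case bound differs from the symmetric one only on a punctured neighborhood of $\mu$, of radius asymptotic to $d/(2k^2)$. We find the leading term of the difference (Theorem 3).

Section 2 sets up the problem and Section 3 proves the bounds. Section 4 applies them to the order quantities, and Section 5 concludes.

## 2. Problem formulation

The expected profit is $\pi(q)=(p-s)E[\min(X,q)]-(c-s)q$. Let $0<\sigma<d\le\mu$ and $q\in[\mu-d,\mu+d]$, and put
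$$Y=\frac{X-\mu}{d},\qquad \rho=\frac{\sigma}{d},\qquad t=\frac{|q-\mu|}{d},\qquad f(x)=(x-t)_+ .$$
For $k\ge1$, let $\mathcal F_k$ be the family of laws of $Y$ on $[-1,1]$ with
$$EY^2=\rho^2,\qquad EY=EY^3=\dots=EY^{2k+1}=0 .$$
Let $\mathcal F_\infty$ consist of the symmetric laws on $[-1,1]$ with variance $\rho^2$. Theorem 1 of [9] concerns $\mathcal F_1$.

Denote by $M_k(t)$ and $m_k(t)$ the maximum and minimum of $Ef(Y)$ over $\mathcal F_k$. They are attained by weak compactness, and $M_k$ is convex. Since $\mathcal F_k$ is invariant under reflection, the sharp lower and upper bounds on $E[\min(X,q)]$ are
$$L_k(q)=\min(\mu,q)-d\,M_k(t),\qquad U_k(q)=\min(\mu,q)-d\,m_k(t).$$
Inserting them in $\pi(q)$ and maximizing over $q$ defines the worst-case and best-case order quantities $\underline q^*$ and $\bar q^*$.

## 3. Theoretical background

We start with the known symmetric case; see [6,9].

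**Lemma 1.** *For $0\le t\le 1$,*
$$M_\infty(t)=\begin{cases}(\rho-t)/2,& t\le\rho/2,\\ \rho^2/(8t),&\rho/2\le t\le1/2,\\ \rho^2(1-t)/2,&t\ge1/2,\end{cases}\qquad m_\infty(t)=\frac{(\rho^2-t^2)_+}{2(1+t)} .$$

**Proof.** By symmetry, $2Ef(Y)=E(|Y|-t)_+$. In the three cases, $(|x|-t)_+$ is at most $(x^2+\rho^2)/(2\rho)-t$, $x^2/(4t)$ and $(1-t)x^2$ on $[-1,1]$. Equality holds for the laws in $\mathcal F_\infty$ carried by $\{\pm\rho\}$, $\{0,\pm2t\}$ and $\{0,\pm1\}$, respectively, and for $t<1$ only for them. Also $(|x|-t)_+\ge(x^2-t^2)/(1+t)$, with equality on $\{\pm t,\pm1\}$. For $t\ge\rho$, use the law on $\{\pm\rho\}$. ∎

At $t=0$ we have $Ef(Y)=E|Y|/2\in[\rho^2/2,\rho/2]$, and at $t=1$ we have $Ef(Y)=0$. At these two points the bounds therefore do not depend on $k$. Likewise, $m_k(t)=0$ for $t\ge\rho$.

Let $\mathcal P_k$ be the span of $1,x^2$ and $x,x^3,\dots,x^{2k+1}$. Write $Q\in\mathcal P_k$ as $c_0+c_2x^2+V(x)$ with $V$ odd, so that $EQ(Y)=c_0+c_2\rho^2$ on $\mathcal F_k$. The next lemma is a case of the duality theorem of Karlin and Studden [12, Theorem 2.1, p. 472]. That theorem requires the moment vector to be interior to the moment space, which holds because $\mathcal F_k$ contains a symmetric beta law.

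**Lemma 2.** *$M_k(t)$ is the minimum of $c_0+c_2\rho^2$ over $Q\in\mathcal P_k$ with $Q\ge f$ on $[-1,1]$, and $m_k(t)$ is its maximum over those with $Q\le f$. Both are attained. Every extremal law is carried by the contact set $\{Q=f\}$ of a corresponding optimal $Q$.*

Let $x_0,\dots,x_{k+1}$ alternate in sign, with moduli $0<y_0<\dots<y_{k+1}$. Give $x_j$ the probability
$$\alpha_j=\frac{w_j}{\sum_iw_i},\qquad w_j=\frac1{y_j\prod_{i\ne j}|y_j^2-y_i^2|}.\tag{1}$$
If $y_{k+1}=1$, we call this law *alternating*. The same sign pattern describes the spectra of Holtz's anti-bidiagonal matrices [5]. Vanishing odd moments also occur, with a different objective, in spectral graph theory [13].

**Lemma 3.** *The odd moments of the law (1) vanish up to order $2k+1$. Every asymmetric law with this property and at most $k+2$ atoms has the form (1).*

**Proof.** Let $y_j$ be the distinct positive moduli of the atoms, and let $e_j=\Pr(Y=y_j)-\Pr(Y=-y_j)$. The conditions read $\sum_je_jy_j(y_j^2)^i=0$ for $0\le i\le k$. A nonzero solution of this Vandermonde system needs at least $k+2$ moduli. With exactly $k+2$, the solutions are given by $e_jy_j=\text{const}/\prod_{i\neq j}(y_j^2-y_i^2)$. ∎

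**Theorem 1.** *Let $k\ge1$ and $0<t<1$.*

*(a) There is at most one alternating law with variance $\rho^2$, with an atom above $t$ and none at $t$, for which some $Q\in\mathcal P_k$ satisfies*
$$Q(x_j)=f(x_j)\quad(0\le j\le k+1),\qquad Q'(x_j)=f'(x_j)\quad(0\le j\le k).\tag{2}$$
*If it exists, it is the only maximizer and $M_k(t)=\sum_j\alpha_jf(x_j)>M_\infty(t)$. Otherwise every maximizer is symmetric and $M_k(t)=M_\infty(t)$.*

*(b) Let $t<\rho$. There is at most one alternating law with variance $\rho^2$ and $x_0=t$ for which some $Q\in\mathcal P_k$ satisfies (2), with the condition on $Q'(x_0)$ omitted. If it exists, it is the only minimizer and $m_k(t)=\sum_j\alpha_jf(x_j)<m_\infty(t)$. Otherwise $m_k(t)=m_\infty(t)$.*

No inequality between $Q$ and $f$ has to be checked. For $k=1$ the alternating laws have three atoms, and the bounds are those of [9, Theorem 1].

**Proof.** We count zeros, as is customary for Chebyshev systems [12]. Consider a finite set of points of $[-1,1]\setminus\{t\}$ at which $Q=f$, with $Q'=f'$ at the interior ones. Give interior points index 2 and endpoints index 1. Let $i_-$ and $i_+$ be the total indices to the left and right of $t$, and let $u<t<v$ be the points of the set nearest to $t$. If $u$ is interior, Rolle's theorem gives $i_--2$ distinct zeros of $Q''$ in $(-1,u)$. If $v$ is interior, it gives $i_+-2$ in $(v,1)$. Note that $\deg Q''\le2k-1$.

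*(a) Necessity.* Let $Q\ge f$ be optimal. It cannot touch $f$ at the kink, and it is neither $0$ nor $x-t$. Its contact set therefore has $i_\pm\le2k+1$. If both indices are at least 2, then $Q''\not\equiv0$ and $i_-+i_+-4\le2k-1$. So $i_-+i_+\le2k+3$ in all cases.

There are thus at most $k+2$ contact points, and if there are $k+2$, one is an endpoint. By Lemma 3, an asymmetric maximizer is alternating, and it satisfies (2). It has an atom above $t$ because $M_k(t)>0$.

*Sufficiency.* Given such a law and $Q$, its atoms have $i_-+i_+=2k+3$ and $i_\pm\ge1$. If one index were 1, the other would exceed $\deg Q$. Then $Q$ would be $0$ or $x-t$, contradicting its value at the endpoint atom. Hence $u$ and $v$ are interior, and the $2k-1$ zeros found above are all the zeros of $Q''$.

Since $Q'(u)=0<1=Q'(v)$, we get $Q''>0$ on $[u,v]$, and so $Q>f$ on $(u,v)$. Any further zero of $Q-f$ in $[-1,u]$ or $[v,1]$, counted with multiplicity, would give a further zero of $Q''$. Thus $Q\ge f$, with equality only at the $x_j$. The given law is therefore optimal, and every maximizer is carried by its atoms. These carry no symmetric law, so Lemma 3 gives uniqueness and the strict inequality.

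*(b) Necessity.* We have $m_k(t)>0$, since $Y\le t$ would imply
$$0\le E[(t-Y)(Y+\rho)^2]=2\rho^2(t-\rho)<0.$$
So an optimal $Q\le f$ is neither $0$ nor $x-t$.

We claim that its contact set has $i_-+i_+\le2k+1$. This is clear if one index is zero. Otherwise $Q(t)\le0$ lies strictly below the chord of $Q$ over $[u,v]$, so $Q''(w)>0$ for some $w\in(u,v)$. If $u$ is interior, it is a strict local maximum of $Q$, so $Q''$ has a zero in $(u,w)$. Thus $Q''$ has at least $i_--1$ zeros in $(-1,w)$, which also holds trivially if $u=-1$. In the same way it has at least $i_+-1$ zeros in $(w,1)$, and the claim follows.

By Lemma 3, an asymmetric minimizer is then alternating, has $t$ as an atom, and is supported on the whole contact set. In particular $c_0=Q(0)<0$, and $c_2>0$ because $m_k(t)>0$. It remains to show that $x_0=t$.

If $x_0<0$, the negative atoms have total index $k+2$. But $c_0<0<c_2$, so the coefficients of $Q(-x)$ have at most $k+1$ sign changes. This contradicts Descartes' rule. So $x_0>0$, and the negative atoms have total index $k+1$.

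Suppose $x_0\ne t$, so that $x_0<y_1<t$. By Rolle's theorem, $Q''(-x)=2c_2-V''(x)$ has $k-1$ zeros in $(y_1,1)$. Since $x_0$ and $-y_1$ are local maxima of $Q$, we have $V''(x_0)\le-2c_2$ and $V''(y_1)\ge2c_2$. This gives another zero $z\in(x_0,y_1]$. Hence $V'''$ has $k-1$ zeros in $(z,1)$. It has one more in $(0,z)$, where $V''$ attains a negative minimum. A nonzero even polynomial of degree at most $2k-2$ cannot have $k$ positive zeros, so $x_0=t$.

*Sufficiency.* Now $i_-+i_+=2k+1$ and $i_\pm\ge1$. Using $Q(t)=0$ as well, we find $i_-$ zeros of $Q'$ in $(-1,t)$, the largest being $\xi$. We also find $i_+$ zeros of $Q'-1$ in $(t,1)$, the smallest being $\eta$. So all $2k-1$ zeros of $Q''$ lie outside $[\xi,\eta]$, and $0<Q'(t)<1$. Thus $Q<f$ in a punctured neighborhood of $t$. As in (a), $Q-f$ has no further zeros, so $Q\le f$ with equality only at the atoms. The conclusion follows as before. ∎

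We next determine when the symmetric alternative holds. For $u>0$ put
$$h(u)=\begin{cases}-1,&u\le1/2,\\ 1-2(1-1/u)^2,&u\ge1/2.\end{cases}$$
For $k\ge2$, let $1/\theta_k$ be the supremum of the $\Lambda\ge1$ for which some odd polynomial $R$ of degree at most $2k-1$ satisfies
$$h\le R\le1\quad\text{on }(0,\Lambda].\tag{3}$$
Let $\kappa$ be the infimum of the $\lambda$ for which some real odd entire function satisfies $|R(z)|\le e^{\lambda|\operatorname{Im}z|}$ on $\mathbb C$ and $R\ge h$ on $(0,\infty)$. These constants do not depend on $\mu,d,\sigma$.

**Theorem 2.** *Let $k\ge2$.*

*(a) For $\rho/2\le t\le1$, we have $M_k(t)=M_\infty(t)$ if and only if $2t\ge\theta_k$. Moreover, $L_k(q)=L_\infty(q)$ for all $q$ if and only if $\sigma\ge\theta_kd$.*

*(b) The number $\theta_2=0.8846\ldots$ is the real root of $4\theta^3=2\theta+1$, and*
$$\sin\frac{\pi}{4k-2}\le\theta_k\le\sin\frac{\pi}{2k}\qquad(k\ge3).$$

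*(c) As $k\to\infty$, $2k\theta_k\to\kappa\in[\pi/2,\pi]$.*

**Proof.** We use two classical facts [3].

- A real trigonometric polynomial of degree at most $n$ with $|T|\le1$ satisfies $T'^2+n^2T^2\le n^2$ (Bernstein–Szegő) and $|T(z)|\le e^{n|\operatorname{Im}z|}$.
- Suppose an entire function is bounded by $B$ on the ellipse with foci $\pm\Lambda$ and semi-minor axis $\Lambda\sinh\varepsilon$. Then on $[-\Lambda,\Lambda]$ it is within $2Be^{-n\varepsilon}/(e^\varepsilon-1)$ of a polynomial of degree at most $n$ (Bernstein).

*(b)* Condition (3) forces $R(1)=1$, $R'(1)=0$ and $|R|\le1$ on $[-\Lambda,\Lambda]$. For $k=2$ this leaves only $R_0(u)=(3u-u^3)/2$. Since $1-R_0=(u-1)^2(u+2)/2$, it satisfies (3) exactly when $\Lambda^2(\Lambda+2)\le4$. This gives $\theta_2$, and shows that $\theta_k<1$.

For any $k$, the function $T(\varphi)=R(\Lambda\sin\varphi)$ passes from 0 to 1 on $[0,\arcsin(1/\Lambda)]$. The Bernstein–Szegő inequality gives $(2k-1)\arcsin(1/\Lambda)\ge\pi/2$, which is the lower bound. By compactness, the supremum defining $1/\theta_k$ is attained.

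For the upper bound, let $k\ge3$ and $\Lambda=1/\sin(\pi/2k)$. We use a Fourier partial sum of the square wave:
$$R(\Lambda\sin\varphi)=\frac{J(\varphi)}{J(\pi/2k)},\qquad J(\varphi)=\int_0^\varphi\frac{\sin2kv}{\sin v}\,dv=2\sum_{j=1}^k\frac{\sin(2j-1)\varphi}{2j-1}.$$
Then $R$ is an odd polynomial of degree $2k-1$, and
$$R'(u)=\gamma\prod_{j=1}^{k-1}\Big(1-\frac{u^2}{u_j^2}\Big),\qquad u_j=\Lambda\sin\frac{j\pi}{2k}\le j,\qquad u_1=1.$$
Here $\gamma=2k/(\Lambda J(\pi/2k))\le2$, because $J(\pi/2k)\ge\int_0^\pi v^{-1}\sin v\,dv>\pi/2$.

On $[0,\pi/2]$ the lobes of the integrand alternate in sign and decrease in area. Hence $0\le R\le1$ on $[0,\Lambda]$, and $R\ge R(u_2)$ on $[u_2,\Lambda]$. As $h$ decreases on $[1,\infty)$, it suffices to prove $R\ge h$ on $[1/2,u_2]$.

On $[1/2,1]$ we have $R'\le4(1-u)$, so $1-R\le2(1-u)^2\le1-h$.

On $[1,u_2]\subset[1,2]$ we compare $R$ with a fixed polynomial $R_*$. For $k=3$ take $R_*=R=(45u-20u^3+3u^5)/28$. For $k\ge4$ take
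$$R_*=(3780u-1715u^3+294u^5-15u^7)/2344,$$
whose derivative is proportional to $(1-u^2)(4-u^2)(9-u^2)$. Since $u_j\le j$, the ratio $R'/R_*'$ is positive and nonincreasing on $[0,u_2)$. Both derivatives have integral 1 over $[0,1]$, so the ratio is at most 1 on $[1,u_2)$. Both derivatives are nonpositive there, so $R\ge R_*$ on $[1,u_2]$.

Now $1-R_*=(u-1)^2g(u)$, where $g$ is, respectively,
$$\frac{28+11u-6u^2-3u^3}{28}\quad\text{or}\quad\frac{2344+908u-528u^2-249u^3+30u^4+15u^5}{2344}.$$
In both cases $g''$ is convex on $[1,2]$ and negative at the ends, so $g$ is concave there. The tangents at $4/3$ and $17/10$, respectively, show that $g(u)\le2.011-0.78u$ on $[1,2]$. Hence
$$u^2g(u)\le\frac{4(2.011)^3}{27(0.78)^2}<2,$$
which gives $R_*\ge h$.

*(a)* Let $a=2t\in[\rho,1]$. For odd $R$ of degree at most $2k-1$, the polynomial
$$Q(x)=\frac{x^2}{4a}\big(1+R(x/a)\big)\tag{4}$$
belongs to $\mathcal P_k$ and has expectation $\rho^2/(8t)=M_\infty(t)$. It majorizes $f$ exactly when (3) holds with $\Lambda=1/a$. So $a\ge\theta_k$ is sufficient.

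Conversely, let $M_k(t)=M_\infty(t)$ and let $Q$ be optimal. It touches $f$ on the support of the symmetric maximizer. Therefore
$$2c_0+2c_2x^2=Q(x)+Q(-x)\ge(x-t)_+\quad\text{on }[0,1],$$
with equality at $a$. If $a>\rho$, equality also holds at 0. If $a=\rho$, the contact at $a<1$ is tangential. Either way $c_0=0$ and $c_2=1/(4a)$. Since $Q\ge0$, also $Q'(0)=0$. Thus $Q$ has the form (4), and $a\ge\theta_k$.

Finally, $M_k\ge M_\infty$ is convex and agrees with $M_\infty$ at $0$, $1/2$ and $1$. The function $M_\infty$ is linear on $[0,\rho/2]$ and on $[1/2,1]$. So equality holds on $[1/2,1]$, and it holds on $[0,\rho/2]$ whenever it holds at $\rho/2$.

*(c)* Let $R_k$ satisfy (3) with $\Lambda=1/\theta_k$. Then
$$|R_k(z)|\le\exp\big((2k-1)|\operatorname{Im}\arcsin(\theta_kz)|\big).$$
Montel's theorem gives $\kappa\le\liminf2k\theta_k$.

Conversely, let $R$ and $\lambda$ be as in the definition of $\kappa$. Fix $\lambda'>\lambda$, let $\Lambda=2k/\lambda'\ge4$, and set
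$$\psi(u)=u+\Lambda^{-3}u(1-u^2),\qquad \delta(u)=\Lambda^{-7}(1-u^2)^2,\qquad \tilde R=(1-\delta)\,(R\circ\psi) .$$
For $u\in(0,\Lambda]$, the point $\psi(u)$ lies between $u$ and 1, and $|\tilde R|\le1-\delta$. If also $u\ge1/2$, then
$$h(\psi)-h(u)\ge2\Big|1-\frac1u\Big|\,\Big|\frac1u-\frac1\psi\Big|\ge2\Lambda^{-4}(1-u)^2\ge2\delta .$$
Hence $h+\delta\le\tilde R\le1-\delta$ on $(0,\Lambda]$.

The function $Z=(\tilde R-R_0)/(1-u^2)^2$ is odd and entire. Fix $\varepsilon>0$ with $\lambda\sinh\varepsilon<\lambda'\varepsilon$. On the ellipse above, $|\operatorname{Im}\psi|\le\Lambda\sinh\varepsilon+O(1)$, so $Z=O(e^{\lambda\Lambda\sinh\varepsilon})$. By Bernstein's theorem, for large $k$ a polynomial $Z_k$ of degree at most $2k-5$ is within $\Lambda^{-7}$ of $Z$ on $[-\Lambda,\Lambda]$. We may take it real and odd. Then $R_0+(1-u^2)^2Z_k$ satisfies (3), so $\limsup2k\theta_k\le\lambda'$. The range of $\kappa$ follows from (b). ∎

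For $k=1$, the argument in (a) would require a linear odd $R$ with $R(1)=1$ and $R'(1)=0$. So $L_1\not\equiv L_\infty$ for every $0<\sigma<d$, and full agreement is first possible at $k=2$. The best-case bound behaves differently.

**Theorem 3.** *For every $k\ge1$ there is $\tau_k\in(0,1]$, independent of $\rho$, such that $m_k(t)<m_\infty(t)$ if and only if $0<t<\min(\rho,\tau_k)$. As $k\to\infty$, $2k^2\tau_k\to1$. For fixed $\rho$, uniformly in $t\in[0,1]$,*
$$m_\infty(t)-m_k(t)=(1-\rho^2)\frac{a(1-a)_+^2}{32k^4}+o(k^{-4}),\qquad a=2k^2t.\tag{5}$$
*In particular, for fixed $\sigma$ and $d$,*
$$\max_q\,[U_k(q)-U_\infty(q)]\sim\frac{d^2-\sigma^2}{216\,d\,k^4}.$$

**Proof.** Put $D(x)=(x^2-t^2)/(2(1+t))-f(x)$. For $t<\rho$, the difference $m_\infty-m_k$ is the maximum of $ED(Y)$ over $\mathcal F_k$. Symmetric laws on $\{\pm t,\pm1\}$ have $ED=0$.

Let $\mathcal T_k$ be the set of $t\in(0,1)$ for which some alternating law with $x_0=t$, of any variance, has $ED>0$. If $m_k(t)<m_\infty(t)$, then $t\in\mathcal T_k$ by Theorem 1(b). Conversely, let $t\in\mathcal T_k$ and $t<\rho$. Mix a small amount of that law with a symmetric law on $\{\pm t,\pm1\}$, chosen to make the total variance $\rho^2$. This shows that $m_k(t)<m_\infty(t)$.

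*The threshold.* For an alternating law with $x_0=t$, write $y=y_1$ and $z_i=y_{i+1}$ for $1\le i\le k$. Set
$$\omega(x)=\prod_i\Big(1-\frac{x^2}{z_i^2}\Big),\qquad \ell_i=\prod_{j\ne i}\frac{z_j^2}{|z_j^2-z_i^2|}=\frac2{z_i|\omega'(z_i)|}.$$
After multiplication by $\prod z_i^2$, the weights in (1) become
$$w_0=\frac1{t(y^2-t^2)\omega(t)},\quad w_1=\frac1{y(y^2-t^2)\omega(y)},\quad w_{i+1}=\frac{\ell_iz_i}{(z_i^2-t^2)(z_i^2-y^2)}.$$
Let $W$ be their sum. The ratio $2(1+t)D(x)/(x^2-t^2)$ equals 1 for $x<-t$, and $-1-2(1-x)/(x+t)$ for $x>t$. Therefore
$$ED=\frac{I-S}{2(1+t)W},\qquad S=\sum_{i\text{ odd}}\frac{2\ell_iz_i(1-z_i)}{(z_i^2-y^2)(z_i+t)},\tag{6}$$
where $I=\sum_{j\ge1}(-1)^{j-1}w_j(y_j^2-t^2)$. By partial fractions,
$$yI=\frac2\pi\int_0^\infty\frac{dv}{(1+v^2)\prod_i(1+y^2v^2/z_i^2)}<1 .$$

Replace $(t,y)$ by $(\lambda t,\lambda y)$, keeping the $z_i$ fixed. As $\lambda$ decreases to 0, $yI$ increases to 1, while $yS$ does not increase and tends to 0. So $\mathcal T_k$ is nonempty and contains $(0,t]$ whenever it contains $t$. It is open by continuity, and hence equals some interval $(0,\tau_k)$.

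*Upper estimate.* We claim that there are numbers $S_k\sim2k^2$, depending only on $k$, such that $S\ge S_k$ whenever $t\le k^{-2}$.

If $z_1\le1/(2k)$, then $\ell_1\ge1$ and $t<z_1$ give $S\ge(1-z_1)/z_1^2\ge2k^2$. Otherwise $t/z_i\le2/k$ for all $i$, and
$$S\ge\frac{2}{1+2/k}\sum_{i\text{ odd}}\ell_i\frac{1-z_i}{z_i^2}.$$
For large $k$, let $n=\lceil\sqrt k\,\rceil$, $N=k-n-1$ and
$$G(x)=e^{-1/(4n)}(1-x^2)^{n+1}\,\frac{\sin^2(N\arcsin x)}{x^2}.$$
This is an even polynomial of degree $2k-2$. Since $(1+x)(1-x^2)^n\le e^{x-nx^2}\le e^{1/(4n)}$, we have $0\le G(x)\le(1-x)/x^2$ on $(0,1]$. Lagrange interpolation in $x^2$ gives
$$e^{-1/(4n)}N^2=G(0)=\sum_i(-1)^{i-1}\ell_iG(z_i)\le\sum_{i\text{ odd}}\ell_i\frac{1-z_i}{z_i^2},$$
which proves the claim.

If $t\le k^{-2}$ and $ED>0$, then (6) gives $t<y<1/S_k$. Since $\mathcal T_k=(0,\tau_k)$, it follows that $\tau_k\le1/S_k$ for large $k$.

Now consider the minimizer when $0<t<\min(\rho,\tau_k)$. Markov's inequality for $1-Y^2$ gives $\alpha_0+\alpha_1\le(1-\rho^2)/(1-y^2)$. Also $(\alpha_0+\alpha_1)W=w_0+w_1\ge1/(ty(y-t))$. By (6),
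$$m_\infty(t)-m_k(t)\le\frac{(1-\rho^2)\,t\,(y-t)(1-yS_k)}{2(1+t)(1-y^2)},\qquad t<y<\frac1{S_k}.\tag{7}$$
As $(y-t)(1-yS_k)\le(1-tS_k)^2/(4S_k)$, this is the upper estimate in (5).

*Lower estimate.* Let $a$ range over a compact subset of $(0,1)$; the estimates below are uniform there. Choose
$$t=\frac a{2k^2},\qquad y=\frac{1+a}{4k^2},\qquad z_i=\sin\frac{i\pi}{2k}\ge\frac ik .$$
Then $\omega(\sin\varphi)=\sin(2k\varphi)\cot\varphi/(2k)$, so $\ell_i=2$ for $i<k$ and $\ell_k=1$. Since $\sum y^2/z_i^2=O(k^{-2})$, each of $\omega(t)$, $\omega(y)$ and $yI$ tends to 1. Dominated convergence gives
$$\frac S{k^2}\to\frac{16}{\pi^2}\sum_{i\text{ odd}}\frac1{i^2}=2 .$$
Further, $\sum_{j\ge2}w_j=O(k^3)$, whereas $w_0+w_1\sim1/(ty(y-t))\ge k^6$. So the variance of this law tends to 0, and
$$ED\sim\tfrac12\,t(y-t)(1-2k^2y)=\frac{a(1-a)^2}{32k^4}.$$
This proves $\liminf2k^2\tau_k\ge1$.

Mix this law with the symmetric law on $\{\pm1\}$ to obtain variance $\rho^2$. Its weight in the mixture tends to $1-\rho^2$, which gives the lower estimate in (5). For $a$ near 0, near 1 or above 1, the trivial bound $m_\infty-m_k\ge0$ suffices. Finally, the maximum of $a(1-a)^2$ on $[0,1]$ is $4/27$. ∎

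## 4. Worst-case and best-case order quantities

Put $\beta=\min(r,1-r)$ and $\epsilon=\operatorname{sign}(2r-1)$. For $r\neq1/2$, the worst-case profit at $q=\mu+\epsilon dt$ is
$$(p-c)\mu-(p-s)d\,[M_k(t)+\beta t].$$
On the other side of $\mu$, $\beta$ is replaced by $1-\beta$, which is no better. The best-case profit has $m_k$ in place of $M_k$.

**Corollary 1.** *Let $k\ge2$ and $r\ne1/2$. If $\beta\le\rho^2/2$, one can take $\underline q^*=\mu+\epsilon d$. If $\beta>\rho^2/2$, the optimal worst-case profits for $\mathcal F_k$ and $\mathcal F_\infty$ agree if and only if $\sigma\ge\theta_kd\sqrt{2\beta}$. In that case*
$$\underline q^*=\mu+\frac{\epsilon\sigma}{\sqrt{8\beta}},$$
*and the guaranteed expected profit is $(p-c)\mu-(p-s)\sigma\sqrt{\beta/2}$.*

**Proof.** In the first case $M_\infty(t)+\beta t$ is minimized at $t=1$. In the second, its unique minimizer is $t=\rho/\sqrt{8\beta}\in(\rho/2,1/2)$. Now use $M_k\ge M_\infty$ and Theorem 2(a). ∎

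**Corollary 2.** *There is an absolute constant $k_0$ with the following property. If $k\ge\max(k_0,\sqrt{d/\sigma})$, then for every $r$ the optimal best-case profits for $\mathcal F_k$ and $\mathcal F_\infty$ agree. One can take $\bar q^*=\mu$ if $\beta\ge\rho/2$, and $\bar q^*=\mu+\epsilon\sigma$ otherwise.*

**Proof.** For $0<t<\rho$,
$$m_\infty(t)-\frac{\rho(\rho-t)}2=\frac{t(\rho-t)(1-\rho)}{2(1+t)}.\tag{8}$$
Choose $k_0$ so that, for $k\ge k_0$, (7) applies and $0<y<1/S_k$ implies $y/(1-y^2)\le1/(k^2+1)$. The last quantity is at most $\rho/(1+\rho)$, so $(1+\rho)(y-t)/(1-y^2)\le\rho-t$. Hence the right side of (7) is at most that of (8).

It follows that $m_k(t)\ge\rho(\rho-t)_+/2$, with equality at $t=0$ and $t=\rho$. So $m_k(t)+\beta t$ is minimized at one of these two points. Its values there are $\rho^2/2$ and $\beta\rho$, the same as for $\mathcal F_\infty$. ∎

## 5. Final remarks

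By Theorem 2, the least $k$ for which $L_k\equiv L_\infty$ is asymptotic to $\kappa d/(2\sigma)$ as $\sigma/d\to0$. Any $k\ge\max\{3,\pi/(2\arcsin(\sigma/d))\}$ is enough. We have characterized $\kappa$ but have not found a closed form for it. Where the bounds differ from the symmetric ones, Theorem 1 determines them through an algebraic system, not by a formula in radicals.

The polynomial (4) also covers approximately non-skewed demand. If $\theta_k\le2t\le1$ and $R$ satisfies (3) with $\Lambda=1/(2t)$, then every $Y$ on $[-1,1]$ obeys
$$E(Y-t)_+\le\frac{EY^2+E[Y^2R(Y/(2t))]}{8t}.$$
The correction term is a linear combination of $EY^3,\dots,EY^{2k+1}$. It would be of interest to find the corresponding thresholds for the unimodal demands considered in [9].
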